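\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ep}{\varepsilon}
\newcommand{\db}{\bar\partial}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thA}{Theorem~A}
\newtheorem*{thB}{Theorem~B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
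\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Shifts of Gaussian measures beyond convexity]{Shifts of Gaussian measures beyond convexity: which balanced domains obey the exact bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinelis found exact bounds on the ratio $\P(\X\in\vv+A)/\P(\X\in A)$, where $\X$ is a centered Gaussian vector and $A$ is symmetric and convex. We determine how far convexity can be relaxed among open balanced sets, if the bounds are to hold for all covariances and all shifts. In $\R^n$ it cannot be relaxed, apart from null sets. For circularly symmetric Gaussian vectors in $\C^n$, the bounds hold if and only if $A$ is pseudoconvex up to a null set, and we find the exact bounds for this class. The main step is a monotonicity theorem for parallel sections, whose volumes need not be log concave. It also shows that adding a fixed matrix to a circularly symmetric complex Gaussian matrix makes its spectral radius stochastically no smaller, and it extends P\'olya's inequality for the area of a lemniscate to several complex variables.
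\end{abstract}

\maketitle

\section{Introduction}\label{intro}

By a well-known theorem of Anderson \cite{anderson}, the centered Gaussian measure of a symmetric convex set can only decrease as the set is moved away from the origin along a ray. Pinelis \cite[Corollary~2.3 and Proposition~2.6]{pinelis} found the exact range of this decrease.

\begin{thA}
Let $\X$ be a centered Gaussian vector in $\R^n$ with a nonsingular covariance matrix $\Sigma$, let $A$ be a symmetric convex set of positive volume, and let $\uu$ be a unit vector. Put
\begin{equation}\label{eq:a}
\sigma:=\|\Sigma^{-1/2}\uu\|,\qquad a_A:=\frac1\sigma\,\sup_{\z\in A}|\ip{\z}{\Sigma^{-1}\uu}|.
\end{equation}
Then, for all $t\ge0$,
\begin{equation}\label{eq:pin}
e^{-\sigma^2t^2/2}\le\frac{\P(\X\in t\uu+A)}{\P(\X\in A)}\le r_{\sigma t}(a_A)\le1,
\end{equation}
where $r_t(a):=\P(|\zeta-t|<a)/\P(|\zeta|<a)$ for a real standard normal $\zeta$. Neither bound on the ratio can be improved.
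\end{thA}

Since the bounds are exact, the natural place to look for an improvement is the hypothesis on $A$. The lower bound needs only symmetry. For the upper bound, the proof in \cite{pinelis} uses convexity through the Pr\'ekopa--Leindler theorem, which shows that the Gaussian measures of the parallel sections of $A$ form a log concave function. The argument then relies on the unimodality of that function, which is a much weaker property. One may therefore ask which other sets satisfy \eqref{eq:pin}.

We answer this question for open balanced sets, over both the real and the complex field (Theorem~\ref{th:iff}). In $\R^n$ there are no other such sets, apart from changes on null sets, if \eqref{eq:pin} is required for all $\Sigma$, $\uu$, and $t$. For circularly symmetric Gaussian vectors in $\C^n$, the sets in question are, up to null sets, exactly the pseudoconvex ones. This class is much larger than the convex class. It contains $\{|P|<1\}$ for every homogeneous complex polynomial $P$, as well as the set of complex matrices of spectral radius less than $1$. Theorem~\ref{th:bounds} gives the exact bounds for it.

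There is a complex version of the Pr\'ekopa theorem, due to Berndtsson \cite{berndtsson}; see also \cite{cordero} and \cite[Theorem~2.1]{bb}. It states that $-\log\int e^{-\phi(\tau,\z)}d\z$ is subharmonic in $\tau$ if $\phi$ is plurisubharmonic and is circularly symmetric in $\z$ for each fixed $\tau$. It does not apply here, because a noncentral section of a circularly symmetric set need not have any symmetry. In fact, its conclusion is false in our setting (Proposition~\ref{prop:ex}). We show that the monotonicity of the sections survives nevertheless (Theorem~\ref{th:sections}). The proof rests on a sequence of spectral gap inequalities, the first of which is a case of H\"ormander's $L^2$ estimate \cite{hormander65}. The use of that estimate under circular symmetry is an idea found in \cite{berndtsson,cordero}. The device of improving a spectral gap by applying it to derivatives, together with the duality argument that we use, comes from the work of Cordero-Erausquin, Fradelizi, and Maurey \cite{cfm} on even functions. With the circle group, this step can be repeated indefinitely, and the resulting inequalities yield the monotonicity in the limit.

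Let us mention some other related work. Barthe and Cordero-Erausquin \cite{bc} proved a Gaussian correlation inequality for circularly symmetric plurisubharmonic functions. It concerns the functions themselves, rather than the indicators of their sublevel sets. The same distinction arises for shifts: for such a function $\psi$, the sub-mean value property compares $\E f(\psi(\X-\vv))$ with $\E f(\psi(\X))$ for increasing \emph{convex} $f$, but not for indicators $f$. For complex Gaussian matrices with independent identically distributed entries, \'Sniady \cite{sniady} proved that a shift stochastically increases the singular values. Our Corollary~\ref{cor:rho} deals with the spectral radius and allows any circularly symmetric covariance structure. Several-variable versions of P\'olya's lemniscate inequality \cite{polya}, in terms of capacities, were given in \cite{bjz}. Our Corollary~\ref{cor:polya} is an exact comparison with the leading homogeneous part.

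Recall that an upper semicontinuous function with values in $[-\infty,\infty)$ is \emph{plurisubharmonic} (psh) if it is subharmonic on every complex line; we allow the constant $-\infty$. Let $D_\y$ denote the derivative along a vector $\y$. We need the following standard facts; see \cite[Chapters~II--IV]{hormander94}.

\begin{thB}\rule{0pt}{0pt}
\begin{enumerate}[(a)]
\item The function $\log|P|$ is psh for holomorphic $P$. The class of psh functions is closed under sums, positive multiples, finite maxima, decreasing limits, and composition with complex linear maps.
\item A finite psh function on $\C^n$ is the decreasing limit of its convolutions with shrinking radial mollifiers, and these are smooth and psh. An inequality between two psh functions that holds a.e.\ holds everywhere.
\item If $f\in L^1_{\mathrm{loc}}(\C^n)$ and $(D_\y^2+D_{i\y}^2)f\ge0$ as a distribution for all $\y$, then $f$ equals a psh function a.e. If $f\in L^1_{\mathrm{loc}}(\R^n)$ and $D_\y^2f\ge0$ for all $\y$, then $f$ equals a convex function a.e.
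\end{enumerate}
\end{thB}

The following notation and terms will be in force throughout.
\begin{itemize}
\item $\F$ is $\R$ or $\C$, and $\ip\x\y:=\sum_jx_j\bar y_j$, with the norm $\|\cdot\|$. We identify $\C^n$ with $\R^{2n}$. The symbol $d\z$ and the terms ``null'' and ``a.e.'' refer to the Lebesgue measure.
\item $\Z$ is a random vector in $\F^n$ with density proportional to $e^{-\|\z\|^2/2}$, and $\xi,\xi_1,\xi_2,\dots$ are independent copies of its first coordinate, independent of $\Z$.
\item A random vector $\X$ is \emph{$\F$-Gaussian} if it is distributed as $\Sigma^{1/2}\Z$ for a positive definite self-adjoint matrix $\Sigma$ over $\F$. Thus, the $\C$-Gaussian vectors are the nondegenerate circularly symmetric ones.
\item $\uu$ is a unit vector in $\F^n$, and $\sigma$ and $a_A$ are defined by \eqref{eq:a} over either field.
\item A set $A\subseteq\F^n$ is \emph{circled} if $\lambda A=A$ for all $\lambda\in\F$ with $|\lambda|=1$, and \emph{balanced} if $\lambda A\subseteq A$ whenever $|\lambda|\le1$. For $\F=\R$, ``balanced'' means symmetric and star-shaped about $\0$. A \emph{balanced domain} is a nonempty open balanced set.
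\item The gauge of a balanced domain $A$ is $p_A(\z):=\inf\{s>0\colon\z\in sA\}$. It is locally bounded and upper semicontinuous, $p_A(\lambda\z)=|\lambda|p_A(\z)$, and $A=\{p_A<1\}$.
\item A balanced domain $A\subseteq\C^n$ is \emph{pseudoconvex} if $\log p_A$ is psh. This agrees with the usual definition, and every convex balanced domain is pseudoconvex; see \cite[Section~2.2]{jp}.
\item A function $w\colon\C^n\to[0,\infty)$, not identically zero, is \emph{pseudo-unimodal} if each nonempty set $\{w>c\}$ with $c\ge0$ is a pseudoconvex balanced domain. Such a function is bounded by $w(\0)$.
\item For $t\ge0$, $a\in(0,\infty]$, and complex $\xi$,
\begin{equation*}
R_t(a):=\frac{\P(|\xi-t|<a)}{\P(|\xi|<a)}.
\end{equation*}
\item $S_k$ is a sum of $k$ independent standard exponential random variables, and $\I_A$ is the indicator of a set $A$.
\end{itemize}

\section{Statements of results}\label{results}

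\subsection{The sets that obey the bounds}

\begin{theorem}\label{th:iff}
For a nonempty open circled set $A\subseteq\F^n$, the following conditions are equivalent.
\begin{enumerate}[(i)]
\item Up to a null set, $A$ is a balanced domain that is convex if $\F=\R$ and pseudoconvex if $\F=\C$.
\item For all $\F$-Gaussian $\X$ and all $\uu$, the probability $\P(\X\in t\uu+A)$ is nonincreasing in $t\ge0$.
\end{enumerate}
If $A$ is balanced, they are also equivalent to each of the following.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item The bounds \eqref{eq:pin} hold for all $\F$-Gaussian $\X$, all $\uu$, and all $t\ge0$.
\item For all $\F$-Gaussian $\X$ and all $\uu$, the function $t\mapsto\P(\X\in t\uu+A)$ has a local maximum at $t=0$.
\end{enumerate}
\end{theorem}

All proofs not given on the spot are in Section~\ref{proofs}.

\begin{remark}
If a balanced domain $A$ violates (i), then the ratio in \eqref{eq:pin} exceeds $1$ for some $\X$ and some shift. Passing to the Cartesian power $A^N$ and to $N$ independent copies of $\X$ raises this ratio to the power $N$. So, no class of sets that contains $A$ and is closed under products admits a dimension-free constant upper bound on the ratio.
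\end{remark}

The inequality $\P(\X\in t\uu+A)\le\P(\X\in A)$ follows from (iii) and implies (iv). This gives a statistical form of the theorem.

\begin{corollary}
Let $A\subseteq\F^n$ be a balanced domain. Suppose that one observes $\Y=\X+\boldsymbol\mu$ and rejects the hypothesis $\boldsymbol\mu=\0$ in favor of $\boldsymbol\mu\ne\0$ when $\Y\notin A$. This test is unbiased for every $\F$-Gaussian noise $\X$ if and only if $A$ satisfies condition~(i) of Theorem~\ref{th:iff}.
\end{corollary}

\subsection{Exact bounds in the complex case}

The implications (i)$\Rightarrow$(ii) and (i)$\Rightarrow$(iii) for $\F=\C$ have the following sharper form.

\begin{theorem}\label{th:bounds}
Let $\X$ be $\C$-Gaussian, let $w$ be pseudo-unimodal, and let $a:=a_{\{w>0\}}$. Then, for $0\le s\le t$,
\begin{equation}\label{eq:st}
e^{-\sigma^2(t^2-s^2)/2}\le\frac{\E w(\X-t\uu)}{\E w(\X-s\uu)}\le\frac{R_{\sigma t}(a)}{R_{\sigma s}(a)}\le1.
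\end{equation}
\end{theorem}

Theorem~A, applied to a disc in $\R^2$, shows that $R_t(a)\le r_t(a)$. So, the choice $w=\I_A$ and $s=0$ gives

\begin{corollary}\label{cor:sets}
If $\X$ is $\C$-Gaussian and $A$ is a pseudoconvex balanced domain, then for $t\ge0$
\begin{equation*}
e^{-\sigma^2t^2/2}\le\frac{\P(\X\in t\uu+A)}{\P(\X\in A)}\le R_{\sigma t}(a_A)\le r_{\sigma t}(a_A)\le1.
\end{equation*}
\end{corollary}

Letting $t\downarrow s$ in \eqref{eq:st}, we also get bounds on the rate of change, the first of which has the form of \cite[Theorem~2.7]{pinelis}.

\begin{corollary}
Under the conditions of Theorem~\ref{th:bounds}, for $t\ge0$
\begin{equation*}
-\sigma^2t\le\frac d{dt}\log\E w(\X-t\uu)\le\frac d{dt}\log R_{\sigma t}(a)\le0.
\end{equation*}
\end{corollary}

\begin{proposition}\label{prop:exact}
For every $\C$-Gaussian $\X$, every $\uu$, and every $a\in(0,\infty]$, there is a pseudo-unimodal $w$ with $a_{\{w>0\}}=a$ for which the second inequality in \eqref{eq:st} is an equality whenever $0\le s\le t$. For these functions, the ratio tends to the lower bound in \eqref{eq:st} as $a\downarrow0$.
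\end{proposition}

\subsection{Parallel sections}

Here is the result that takes the place of the Pr\'ekopa--Leindler theorem. Only the case $q_1=\dots=q_n=1$ is needed for Theorem~\ref{th:bounds}.

\begin{theorem}\label{th:sections}
Let $q_1,\dots,q_n$ be positive integers. Let $\phi$ and $\psi$ be psh functions on $\C\times\C^n$, invariant under the maps
\begin{equation}\label{eq:action}
(\tau,z_1,\dots,z_n)\mapsto(e^{i\theta}\tau,e^{iq_1\theta}z_1,\dots,e^{iq_n\theta}z_n),\qquad\theta\in\R.
\end{equation}
Then
\begin{equation*}
\int_{\{\z\colon\psi(\tau,\z)<0\}}e^{-\phi(\tau,\z)}\,d\z\in[0,\infty]
\end{equation*}
is a nonincreasing function of $|\tau|$.
\end{theorem}

In particular, the volume of the section of a pseudoconvex balanced domain by the hyperplane $\{\ip\z\uu=\tau\}$ is nonincreasing in $|\tau|$. Anderson's theorem also carries over without any Gaussian assumption.

\begin{corollary}\label{cor:anderson}
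If $w_1$ and $w_2$ are pseudo-unimodal, then $\int_{\C^n}w_1(\z)w_2(\z-t\uu)\,d\z$ is nonincreasing in $t\ge0$.
\end{corollary}

Let $\rho(B)$ denote the spectral radius of a matrix $B$.

\begin{corollary}\label{cor:rho}
Let $B,B_1,\dots,B_m$ be complex $d\times d$ matrices, and let $G:=\sum_j\xi_jB_j$ with complex $\xi_j$. Then, for each $x>0$, the probability $\P(\rho(G+tB)<x)$ is nonincreasing in $t\ge0$. In particular, if the entries of $G$ are independent copies of $\xi/\sqrt2$, then
\begin{equation}\label{eq:kostlan}
\P(\rho(G+B)\ge x)\ge1-\prod_{k=1}^d\P(S_k<x^2)
\end{equation}
for all $B$, with equality for $B=0$.
\end{corollary}

Given positive integers $q_1,\dots,q_n$, assign the degree $\sum_jq_j\alpha_j$ to the monomial $\z^\alpha$. For a nonzero polynomial $P$, let $P^*$ be the sum of its terms of the highest degree.

\begin{corollary}\label{cor:polya}
Let $P_1,\dots,P_m$ be nonzero complex polynomials on $\C^n$, and let $\nu$ be the Lebesgue measure or the standard Gaussian measure on $\C^n$. Then
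\begin{equation*}
\nu\big(\max_j|P_j|<1\big)\le\nu\big(\max_j|P_j^*|<1\big).
\end{equation*}
\end{corollary}

For $m=n=1$ and the Lebesgue measure, this is P\'olya's theorem \cite{polya} that the set $\{|P|<1\}$ has area at most $\pi$ for a nonconstant monic $P$.

\subsection{What does not extend}

Parts (i) and (ii) below show that the monotonicity obtained above cannot be strengthened to log concavity or to its complex analogue. The other parts show that three of the assumptions cannot be dropped.

\begin{proposition}\label{prop:ex}
Let $A:=\{(\tau,z)\in\C^2\colon|z^2-\tau^2|<1\}$, which is a pseudoconvex balanced domain.
\begin{enumerate}[(i)]
\item For $\uu=(1,1)/\sqrt2$, the function $t\mapsto\P(\Z\in t\uu+A)$ is not log concave.
\item If $s(\tau)$ is the area of $\{z\colon(\tau,z)\in A\}$, then $-\log s$ is not subharmonic.
\item The monotonicity in Corollary~\ref{cor:rho} fails for real $\xi_j$, even for real $2\times2$ matrices.
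\item Circular symmetry cannot be replaced by symmetry of a finite order. For each even $m\ge2$, the set $A_m:=\{z\in\C\colon\operatorname{Re}z^m<1\}$ is a star-shaped sublevel set of a psh function invariant under the $m$th roots of unity, yet $\P(\xi\in v+A_m)>\P(\xi\in A_m)$ for some $v\in\C$.
\item Theorem~\ref{th:sections} fails for $n=1$ and $q_1=-1$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{proofs}

We begin with Theorem~\ref{th:sections} and its three corollaries. Next come Theorem~\ref{th:bounds} and Proposition~\ref{prop:exact}. These supply the sufficiency part of Theorem~\ref{th:iff}, whose necessity part needs a separate argument. Proposition~\ref{prop:ex} is verified last.

\medskip

Write $\partial_j:=\partial/\partial z_j$ and $\db_j:=\partial/\partial\bar z_j$. For positive integers $q_1,\dots,q_N$, let $T_\theta\z:=(e^{iq_1\theta}z_1,\dots,e^{iq_N\theta}z_N)$. Say that a function $f$ on $\C^N$ is \emph{of type} $k\in\mathbb Z$ if $f\circ T_\theta=e^{-ik\theta}f$ for all real $\theta$.

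\begin{lemma}\label{lem:gap}
Let $U\colon\C^N\to\R$ be smooth, psh, and of type $0$. Put $V(\z):=U(\z)+\sum_jq_j|z_j|^2$ and $d\mu:=e^{-V}d\z$. Then every smooth $f\in L^2(\mu)$ of type $k$ satisfies
\begin{equation}\label{eq:gap}
k\int|f|^2\,d\mu\le\sum_{j=1}^N\int|\db_jf|^2\,d\mu.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\cdot,\cdot)$ and $\|\cdot\|_\mu$ be the inner product and norm of $L^2(\mu)$, and write $\|\db f\|_\mu^2$ for the right-hand side of \eqref{eq:gap}, which we may assume finite. For $k\le0$ there is nothing to prove. Let $k\ge1$, and assume the lemma for all smaller types.

The formal adjoint of $\db_j$ in $L^2(\mu)$ is $\delta_j:=-\partial_j+\partial_jV$, and
\begin{equation*}
\db_l\delta_j-\delta_j\db_l=\partial_j\db_lV.
\end{equation*}
Let $\Box:=\sum_j\delta_j\db_j$. Take $g\in C_c^\infty(\C^N)$ of type $k$, and put $g_j:=\db_jg$. Since $\db_lg_j=\db_jg_l$, integration by parts gives the Bochner--Kodaira identity
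\begin{equation*}
\|\Box g\|_\mu^2=\sum_{j,l}(\db_l\delta_jg_j,g_l)
=\sum_{j,l}\|\db_lg_j\|_\mu^2+\int\sum_{j,l}(\partial_j\db_lV)\,g_j\bar g_l\,d\mu.
\end{equation*}
Differentiating $g\circ T_\theta=e^{-ik\theta}g$, we see that $g_j$ is of type $k-q_j<k$. So, the first term on the right is at least $\sum_j(k-q_j)\|g_j\|_\mu^2$. The second is at least $\sum_jq_j\|g_j\|_\mu^2$, because $U$ is psh. Thus, $\|\Box g\|_\mu^2\ge k\|\db g\|_\mu^2$, and hence
\begin{equation}\label{eq:dual}
|(f,\Box g)|=\Big|\sum_j(\db_jf,g_j)\Big|\le k^{-1/2}\|\db f\|_\mu\,\|\Box g\|_\mu.
\end{equation}

Let $\mathcal H_k$ be the closed subspace of $L^2(\mu)$ formed by the functions of type $k$. The maps $T_\theta$ are unitary and preserve $V$, so that $\Box$ commutes with composition with $T_\theta$. In particular, $\Box g\in\mathcal H_k$. Inequality \eqref{eq:gap} will follow from \eqref{eq:dual} once we show that these functions $\Box g$ are dense in $\mathcal H_k$.

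Suppose that $F\in\mathcal H_k$ is orthogonal to all of them. The orthogonal projection onto $\mathcal H_k$ is given by $\Pi g:=\frac1{2\pi}\int_0^{2\pi}e^{ik\theta}g\circ T_\theta\,d\theta$. It preserves $C_c^\infty$ and commutes with $\Box$. Therefore, $(F,\Box g)=(F,\Box\Pi g)=0$ for every $g\in C_c^\infty$. The operator $\Box$ is elliptic with smooth coefficients, and so $F$ is smooth. Taking $g=\eta^2F$ with a real $\eta\in C_c^\infty$, we get $\sum_j(\db_jF,\db_j(\eta^2F))=0$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_j\|\eta\,\db_jF\|_\mu^2\le4\sum_j\|F\,\db_j\eta\|_\mu^2.
\end{equation*}
Choose $\eta(\z)=\eta_0(\z/m)$, where $\eta_0=1$ near $\0$, and let $m\to\infty$. The right-hand side tends to $0$, so that $F$ is entire. Every monomial $\z^\alpha$ is of type $-\sum_jq_j\alpha_j\le0$, whereas $F$ is of type $k\ge1$. Hence all Taylor coefficients of $F$ vanish, and $F=0$.
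\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sections}]
Let $Q(\z):=\sum_{j=1}^nq_j|z_j|^2$. We first show that
\begin{equation}\label{eq:claim}
\int_{\C^n}e^{-U(\tau,\z)-\ep Q(\z)}\,d\z\quad\text{is nonincreasing in }|\tau|
\end{equation}
for every $\ep>0$ and every psh function $U$ that is bounded below and invariant under \eqref{eq:action}. By the invariance, the integral depends on $\tau$ only through $|\tau|$. Rescaling $\z$, we may assume that $\ep=1$. Convolution with a radial mollifier preserves the invariance and the lower bound. So, by Theorem~B(b) and monotone convergence, we may also assume that $U$ is smooth. The integral then equals $H(|\tau|^2)$ for a bounded continuous function $H$ on $[0,\infty)$.

Fix $c>0$ and an integer $k\ge1$. Apply Lemma~\ref{lem:gap} on $\C^{1+n}$, with the weights $1,q_1,\dots,q_n$, to the psh function $U(\tau/\sqrt c,\z)$ and to $f(\tau,\z):=\bar\tau^k$, which is of type $k$. Integrating in $\z$ and putting $x=|\tau|^2$, we obtain
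\begin{equation*}
k\int_0^\infty x^kH(x/c)e^{-x}\,dx\le k^2\int_0^\infty x^{k-1}H(x/c)e^{-x}\,dx.
\end{equation*}
After division by $k\cdot k!$, this reads
\begin{equation*}
\E H(S_{k+1}/c)\le\E H(S_k/c).
\end{equation*}
Hence, for $0\le x<y$,
\begin{equation*}
\E H(S_{\lfloor cy\rfloor+1}/c)\le\E H(S_{\lfloor cx\rfloor+1}/c).
\end{equation*}
As $c\to\infty$, the arguments of $H$ tend in probability to $y$ and $x$, respectively. Thus, $H(y)\le H(x)$, which proves \eqref{eq:claim}.

Now take positive $m$ and $M$, and use \eqref{eq:claim} with $\ep=1/M$ and
\begin{equation*}
U:=\max(\phi,-M)+m\max(\psi+1/M,0).
\end{equation*}
Letting $m\to\infty$, we find by dominated convergence that
\begin{equation*}
\int_{\{\z\colon\psi(\tau,\z)\le-1/M\}}e^{-\max(\phi(\tau,\z),-M)-Q(\z)/M}\,d\z
\end{equation*}
is nonincreasing in $|\tau|$. As $M\uparrow\infty$, this increases, for each $\tau$, to the integral in the theorem.
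\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anderson}]
Since $w_j=\int_0^\infty\I_{\{w_j>c\}}\,dc$, it suffices to consider $w_j=\I_{A_j}$ with pseudoconvex balanced domains $A_j$. Apply Theorem~\ref{th:sections} with all weights equal to $1$, $\phi=0$, and $\psi(\tau,\z)=\max\big(\log p_{A_1}(\z),\log p_{A_2}(\z-\tau\uu)\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
By Vesentini's theorem \cite{vesentini}, $\log\rho$ is psh on the space of complex $d\times d$ matrices. So, the monotonicity follows from Theorem~\ref{th:sections} with all weights equal to $1$, $\phi(\tau,\z)=\|\z\|^2/2$, and
\begin{equation*}
\psi(\tau,\z)=\log\rho\Big(\tau B+\sum_jz_jB_j\Big)-\log x.
\end{equation*}
If the entries of $G$ are independent copies of $\xi/\sqrt2$, then, by Kostlan's theorem \cite{kostlan}, the set of squared moduli of its eigenvalues is distributed as a set of independent random variables with the laws of $S_1,\dots,S_d$. This gives equality in \eqref{eq:kostlan} for $B=0$, and the general case follows by the monotonicity.
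\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:polya}]
Let $P_j(\z)=\sum_\alpha c_{j,\alpha}\z^\alpha$ have the weighted degree $d_j$, and consider its homogenization
\begin{equation*}
\tilde P_j(\tau,\z):=\sum_\alpha c_{j,\alpha}\,\tau^{\,d_j-\sum_lq_l\alpha_l}\,\z^\alpha.
\end{equation*}
Then $\psi:=\max_j\log|\tilde P_j|$ is psh and invariant under \eqref{eq:action}. Also, $\tilde P_j(1,\cdot)=P_j$ and $\tilde P_j(0,\cdot)=P_j^*$. It remains to compare $\tau=1$ with $\tau=0$ in Theorem~\ref{th:sections}, taking $\phi=0$ or $\phi=\|\z\|^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounds}]
As in \cite{pinelis}, replace $w$, $\uu$, $s$, $t$ by $w(\Sigma^{1/2}\,\cdot)$, $\Sigma^{-1/2}\uu/\sigma$, $\sigma s$, $\sigma t$. This preserves the pseudo-unimodality and the value of $a$, and reduces the problem to $\X=\Z$. After a unitary change of coordinates, $\uu=(1,0,\dots,0)$.

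Let $h(\tau):=\E w(\tau,\xi_2,\dots,\xi_n)$. With $A_c:=\{w>c\}$,
\begin{equation*}
h(\tau)=\int_0^\infty\P\big((\tau,\xi_2,\dots,\xi_n)\in A_c\big)\,dc.
\end{equation*}
Theorem~\ref{th:sections}, with $\psi=\log p_{A_c}$ and the Gaussian weight, shows that $h$ is a nonincreasing function of $|\tau|$; for $n=1$ this is obvious. Moreover, $h$ is bounded and vanishes for $|\tau|>a$. In polar coordinates,
\begin{equation}\label{eq:polar}
g(t):=\E w(\Z-t\uu)=e^{-t^2/2}\int_0^ah(x)\,I_0(tx)\,e^{-x^2/2}x\,dx,
\end{equation}
where
\begin{equation*}
I_0(y):=\frac1{2\pi}\int_0^{2\pi}e^{y\cos\theta}\,d\theta=\sum_{k\ge0}\frac{(y/2)^{2k}}{k!^2}.
\end{equation*}
Note that $g>0$, since $w$ is positive near $\0$. The first inequality in \eqref{eq:st} holds because $I_0$ is increasing on $[0,\infty)$.

The series shows that $\log I_0(e^y)$ is convex in $y$. Hence, $b(x):=I_0(tx)/I_0(sx)$ is nondecreasing in $x>0$. Let $\nu$ be the probability measure on $(0,a)$ with density proportional to $I_0(sx)e^{-x^2/2}x$. By Chebyshev's inequality for oppositely monotone functions,
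\begin{equation}\label{eq:cheb}
\frac{g(t)}{g(s)}=e^{-(t^2-s^2)/2}\,\frac{\int hb\,d\nu}{\int h\,d\nu}\le e^{-(t^2-s^2)/2}\int b\,d\nu=\frac{R_t(a)}{R_s(a)}.
\end{equation}
The last equality comes from \eqref{eq:polar} with $h=\I_{[0,a)}$, for which $g(t)=\P(|\xi-t|<a)$. Finally, repeat \eqref{eq:cheb} for this particular $h$, with the interval $(0,\infty)$ in place of $(0,a)$. This gives $R_t(a)/R_s(a)\le R_t(\infty)/R_s(\infty)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Let $w$ be the indicator of the convex balanced domain $\{\z\colon|\ip\z{\Sigma^{-1}\uu}|<a\sigma\}$. The random variable $\ip{\X-t\uu}{\Sigma^{-1}\uu}/\sigma$ is distributed as $\xi-\sigma t$, so that $\E w(\X-t\uu)=\P(|\xi-\sigma t|<a)$. This gives the equality. Also, $R_t(a)\to e^{-t^2/2}$ as $a\downarrow0$, by the continuity of the density of $\xi$.
\end{proof}

The necessity part of Theorem~\ref{th:iff} is obtained from Gaussian vectors concentrated near a line.

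\begin{lemma}\label{lem:nec}
For a balanced domain $A\subseteq\F^n$, condition (iv) of Theorem~\ref{th:iff} implies condition (i).
\end{lemma}

\begin{proof}
Put $p:=p_A$ and $\beta:=\dim_\R\F$. Let $L_\y:=D_\y^2$ if $\F=\R$, and $L_\y:=D_\y^2+D_{i\y}^2$ if $\F=\C$.

\emph{Step 1: smoothing.} Let $\kappa$ be a smooth compactly supported probability density with respect to the two-sided invariant Haar measure $dM$ on $GL_n(\F)$. Define
\begin{equation*}
W(\z):=\int\I_A(M\z)\,\kappa(M)\,dM.
\end{equation*}
Then $W=1$ near $\0$, and $W(\lambda\z)=W(\z)$ for $|\lambda|=1$. For $N\in GL_n(\F)$ we have $W(N\z)=\int\I_A(M\z)\kappa(MN^{-1})\,dM$. This is smooth in $N$, and its derivatives near the identity matrix $I$ are bounded uniformly in $\z$. For $\z\ne\0$ we can write $\z+\y=N\z$ with $N=I+\y\z^*/\|\z\|^2$. It follows that $W$ is smooth off the origin, with derivatives of order $j$ bounded by $C_j\|\z\|^{-j}$. Since $W$ is constant near $\0$, it is smooth on $\F^n$, and each of its derivatives is bounded.

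For an $\F$-Gaussian $\X$ and any $\y$,
\begin{equation*}
\E W(\X+t\y)=\int\P(M\X+tM\y\in A)\,\kappa(M)\,dM.
\end{equation*}
The probability here is smooth in $(M,t)$. Since $M\X$ is $\F$-Gaussian, its second derivative in $t$ at $t=0$ is nonpositive by (iv). Hence $\E D_\y^2W(\X)\le0$ for all $\y$, and so $\E L_\y W(\X)\le0$.

\emph{Step 2: passing to a line.} Fix $\z\in\F^n$ and $\ep>0$. For $\delta>0$, the vector $\X=\xi\z/\sqrt{2\ep}+\delta\Z$ is $\F$-Gaussian. Letting $\delta\downarrow0$, we get $\E L_\y W(\xi\z/\sqrt{2\ep})\le0$. For $|\lambda|=1$ we have $L_{\lambda\y}=L_\y$, so that $L_\y W$, like $W$, is invariant under multiplication of the argument by $\lambda$. Therefore,
\begin{equation}\label{eq:line}
\int_0^\infty(L_\y W)(r\z)\,e^{-\ep r^2}r^{\beta-1}\,dr\le0.
\end{equation}
Consider
\begin{equation*}
\Lambda(\z):=\int_0^\infty\big(1-W(r\z)\big)\,e^{-\ep r^2}r^{\beta-3}\,dr.
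\end{equation*}
For $\z$ in a bounded set, the integrand vanishes for all small enough $r$. So, we may differentiate under the integral sign, and \eqref{eq:line} says precisely that $L_\y\Lambda\ge0$. On the other hand, $rM\z\notin A$ if and only if $r\ge1/p(M\z)$. By Tonelli's theorem,
\begin{equation*}
\Lambda(\z)=\int\chi_\ep\big(p(M\z)\big)\kappa(M)\,dM,\quad\text{where}\quad\chi_\ep(x):=\int_{1/x}^\infty e^{-\ep r^2}r^{\beta-3}\,dr
\end{equation*}
and $\chi_\ep(0):=0$. The function $\chi_\ep\circ p$ is locally bounded. So, as the support of $\kappa$ shrinks to $I$, the functions $\Lambda$ converge to it in $L^1_{\mathrm{loc}}$. Thus, for all $\y$ and $\ep>0$, we have $L_\y f_\ep\ge0$ in the sense of distributions, where
\begin{equation*}
f_\ep(\z):=\chi_\ep(p(\z))-\chi_\ep(1)=-\int_1^{1/p(\z)}e^{-\ep r^2}r^{\beta-3}\,dr.
\end{equation*}

\emph{Step 3: letting $\ep\downarrow0$.} If $\F=\R$, then $f_\ep\to p-1$ locally boundedly. By Theorem~B(c), $p$ equals a convex function $p^*$ a.e. By continuity, $p^*$ is absolutely homogeneous, and hence a seminorm. The convex balanced domain $\{p^*<1\}$ differs from $A$ by a null set.

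If $\F=\C$, then each $f_\ep$ equals a psh function a.e. On $A$ we have $p<1$, and so $f_\ep$ decreases there to $\log p$ as $\ep=1/m\downarrow0$. By Theorem~B(a,b), $\log p$ equals a psh function a.e.\ on $A$. By homogeneity, the same is true on each dilate $mA$. These psh functions agree on their common domains, by Theorem~B(b), and so they define a psh function $\psi$ on $\C^n$ with $\psi=\log p$ a.e. For each $\lambda\ne0$, the identity $\psi(\lambda\z)=\psi(\z)+\log|\lambda|$ holds a.e., and hence everywhere. Thus, $\{\psi<0\}$ is a pseudoconvex balanced domain with the gauge $e^\psi$, and it differs from $A$ by a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
Two open sets that differ by a null set have the same closure, and hence the same value of $a_A$. So, (i) implies (ii) and (iii): for $\F=\R$ by Anderson's theorem and Theorem~A, and for $\F=\C$ by Theorem~\ref{th:bounds} and Corollary~\ref{cor:sets}. Each of (ii) and (iii) implies (iv), since $\P(\X\in t\uu+A)$ is even in $t$. With Lemma~\ref{lem:nec}, this settles the case of a balanced $A$.

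It remains to show that a nonempty open circled set $A$ satisfying (ii) differs from a balanced domain by a null set. For $\x\in A$, $\lambda\in[0,1]$, and $\delta>0$, condition (ii) gives
\begin{equation}\label{eq:star}
\P(\delta\Z+\lambda\x\notin A)\le\P(\delta\Z+\x\notin A).
\end{equation}
The right-hand side tends to $0$ as $\delta\downarrow0$. Also, $\P(\delta\Z+\y\in A)\to\I_A(\y)$ for a.e.\ $\y$. Hence, the open set $A':=\bigcup_{0<\lambda\le1}\lambda A$ differs from $A$ by a null set.

Next, choose an open ball of radius $r$ contained in $A$, and let $\x$ be its center. By \eqref{eq:star} with $\lambda=0$, we have $\P(\delta\Z\notin A)\le\P(\|\Z\|\ge r/\delta)$. If the set $\{\|\z\|<r'\}\setminus A$ had positive volume for some $r'<r$, the left-hand side would be at least a positive constant times $e^{-r'^2/(2\delta^2)}$ for $\delta\le1$. This is impossible for small $\delta$. Thus, the balanced domain $A'\cup\{\|\z\|<r\}$ differs from $A$ by a null set.
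\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) In the unitary coordinates $(z\pm\tau)/\sqrt2$, the probability equals $\P(2|\xi_1-t|\,|\xi_2|<1)$. It tends to $0$ as $t\to\infty$, but it is at least
\begin{equation*}
\P(|\xi_1|<1)\,\P\Big(|\xi_2|<\frac1{2(t+1)}\Big)\ge\frac c{(t+1)^2}
\end{equation*}
for some $c>0$. A log concave function that tends to $0$ does so at least exponentially fast.

(ii) The map $z\mapsto\omega=z^2-\tau^2$ is two-to-one, with the real Jacobian $4|\omega+\tau^2|$. So, for $|\tau|>1$, the binomial series for $(1+\omega/\tau^2)^{-1/2}$ and the orthogonality of the powers of $\omega$ give
\begin{equation*}
s(\tau)=\int_{|\omega|<1}\frac{d\omega}{2|\omega+\tau^2|}=\frac\pi2\sum_{k\ge0}\binom{-1/2}{k}^2\frac{|\tau|^{-4k-2}}{k+1}.
\end{equation*}
Hence, $\log s(\tau)$ is a strictly convex function of $\log|\tau|$ for $|\tau|>1$. If $-\log s$ were subharmonic, this function would be concave.

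(iii) Take
\begin{equation*}
G=\xi\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\end{equation*}
with a real $\xi$. Then $\rho(G+tB)^2=|\xi^2-t^2|$. For $t\in[0,1)$ we get $\P(\rho(G+tB)<1)=\P(\xi^2<1+t^2)$, which is strictly increasing in $t$.

(iv) Clearly, $\P(\xi\in A_m)<1$. If $u^m=-1$, then $t^{-m}(\xi-tu)^m\to-1$ as $t\to\infty$, and so $\P(\xi\in tu+A_m)\to1$.

(v) Here one can use Kiselman's example, discussed in \cite{berndtsson}. The function $\phi(\tau,z):=|z|^2-2\operatorname{Re}(\tau z)=|z-\bar\tau|^2-|\tau|^2$ is psh and invariant under $(\tau,z)\mapsto(e^{i\theta}\tau,e^{-i\theta}z)$. With $\psi=-1$, the integral in Theorem~\ref{th:sections} equals $\pi e^{|\tau|^2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{anderson} T.~W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. \textbf{6} (1955), 170--176.

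\bibitem{bc} F.~Barthe and D.~Cordero-Erausquin, \emph{A Gaussian correlation inequality for plurisubharmonic functions}, arXiv:2207.03847 (2022).

\bibitem{bjz} S.~Benelkourchi, B.~Jennane, and A.~Zeriahi, \emph{Polya's inequalities, global uniform integrability and the size of plurisubharmonic lemniscates}, Ark. Mat. \textbf{43} (2005), 85--112.

\bibitem{bb} R.~J. Berman and B.~Berndtsson, \emph{Symmetrization of plurisubharmonic and convex functions}, arXiv:1204.0931 (2012).

\bibitem{berndtsson} B.~Berndtsson, \emph{Prekopa's theorem and Kiselman's minimum principle for plurisubharmonic functions}, Math. Ann. \textbf{312} (1998), 785--792.

\bibitem{cordero} D.~Cordero-Erausquin, \emph{On Berndtsson's generalization of Pr\'ekopa's theorem}, Math. Z. \textbf{249} (2005), 401--410.

\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey, \emph{The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems}, J. Funct. Anal. \textbf{214} (2004), 410--427.

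\bibitem{hormander65} L.~H\"ormander, \emph{$L^2$ estimates and existence theorems for the $\bar\partial$ operator}, Acta Math. \textbf{113} (1965), 89--152.

\bibitem{hormander94} L.~H\"ormander, \emph{Notions of convexity}, Progress in Mathematics, vol. 127, Birkh\"auser, Boston, 1994.

\bibitem{jp} M.~Jarnicki and P.~Pflug, \emph{Extension of holomorphic functions}, de Gruyter, Berlin, 2000.

\bibitem{kostlan} E.~Kostlan, \emph{On the spectra of Gaussian matrices}, Linear Algebra Appl. \textbf{162--164} (1992), 385--388.

\bibitem{pinelis} I.~Pinelis, \emph{Exact lower and upper bounds for shifts of Gaussian measures}, arXiv:2205.09266 (2022).

\bibitem{polya} G.~P\'olya, \emph{Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete}, Sitzungsber. Preuss. Akad. Wiss. (1928), 228--232, 280--282.

\bibitem{sniady} P.~\'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal. \textbf{193} (2002), 291--313.

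\bibitem{vesentini} E.~Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4) \textbf{1} (1968), 427--429.

\end{thebibliography}

\end{document}
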